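# A Short Convergence Proof for Gentle Nearest Neighbors Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock, Bel Haj Ali, D'Ambrosio, Nielsen and Barlaud proved that their algorithm GNNB brings the surrogate training risk within $\tau$ of its Bayes value after an explicit number of weight updates. Their theorem assumes a weak learning condition and a balanced convex loss whose generator has second derivative bounded away from zero. We give a short, self-contained proof under the same assumptions and with the same constant. The loss is a supremum of lines, and we use it in two ways: (i) Taylor's inequality bounds the progress of each iteration, (ii) two of the lines, averaged, bound the Bayes risk from below. We need no Bregman divergence, no duality between smoothness and strong convexity, and no computation of the Bayes classifier. Another choice of lines yields the companion bound on the empirical risk, without a calibration theorem.

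## 1 INTRODUCTION

A boosting theorem turns a small advantage over random guessing, available at every iteration, into a convergence rate. For nearest neighbors (NN) rules, the weak classifiers are the training examples, and boosting learns the strength of their votes. Algorithm UNN [3] finds these strengths by solving a nonlinear equation at each iteration. Algorithm GNNB [1] takes a closed-form step instead, in the spirit of Gentle Adaboost [2].

The main result on GNNB is Theorem 4 of [1], and the only proof of it that we know is the original one. That proof writes the change in risk through Bregman divergences between weights. It then converts smoothness of the loss into strong convexity of its conjugate, applies the Cauchy–Schwarz inequality, and maximizes over an auxiliary variable. A further lemma computes the Bayes classifier and its risk. The bound on the empirical risk follows from the calibration theorem of Bartlett, Jordan and McAuliffe [4].

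In this paper, we show that all of these steps can be dropped. The tools that remain are classical:

- Bounding a Newton-type step through a uniform curvature bound goes back at least to Böhning and Lindsay [5]. The same descent inequality drives analyses of gradient boosting [6], [7], and it is combined with weak learning assumptions in [8], [9].
- Describing a proper scoring rule by supporting lines is due to Savage [10]. Our lower bound is an instance of the Fenchel–Young inequality.

Our contribution is the resulting proof, which obtains both guarantees of [1] from these two inequalities and relies on no lemma from the boosting or calibration literature. A related later analysis [11] covers NN rules for general proper losses, but it treats a different algorithm, whose steps solve a nonlinear equation.

Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the proofs, and Section 5 compares them with the original ones.

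## 2 DEFINITIONS

### 2.1 Sample and risks

The sample consists of $m$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}^C$. A classifier has one real-valued coordinate $h_c$ for each class $c$. Given a loss $\psi$, the surrogate risk for class $c$ and its Bayes value are
$$
R_c(g)=\frac1m\sum_{i=1}^m\psi\big(y_{ic}\,g(x_i)\big),\qquad R_c^*=\inf_g R_c(g),
$$
where $g$ ranges over all real functions of the observation. The total surrogate risk and its optimum are the averages of $R_c(h_c)$ and of $R_c^*$ over the classes.

We write $\mathbb E_x$ for the average over $x_1,\dots,x_m$, counted with multiplicity. Among the examples with observation $x$, let $p_x$ be the fraction with $y_{ic}=1$; the class will be clear from context. Grouping equal observations gives
$$
R_c(g)=\mathbb E_x\big[p_x\,\psi(g(x))+(1-p_x)\,\psi(-g(x))\big].\tag{1}
$$

### 2.2 Balanced convex losses

Let $I\supseteq[0,1]$ be an interval symmetric about $1/2$. As in [1], the generator $\phi:I\to\mathbb R$ is strictly convex, satisfies $\phi(q)=\phi(1-q)$, and is twice differentiable in the interior of $I$, with $\inf\phi''>0$. Usually $I=[0,1]$. Allowing $I=\mathbb R$ includes the squared loss, generated by $q^2-q$.

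Put $b=\phi(0)-\phi(1/2)>0$. The *balanced convex loss* of $\phi$ [1], [12] is $\psi(z)=(\phi^\star(-z)+\phi(0))/b$, where $\phi^\star$ is the convex conjugate. Written out, this is
$$
b\,\psi(z)=\sup_{q\in I}\ \{\phi(0)-\phi(q)-qz\}.\tag{2}
$$

The range $J$ of $\phi'$ on the interior of $I$ is an open interval, symmetric about $0=\phi'(1/2)$. For $z\in J$, the concave function of $q$ in (2) is maximal at its stationary point $q(z)=(\phi')^{-1}(-z)$, so $b\psi(z)=\phi(0)-\phi(q(z))-q(z)z$. When we differentiate, the terms in $q'(z)$ cancel. Hence
$$
\psi(0)=1,\qquad b\,\psi'(z)=-(\phi')^{-1}(-z)\quad(z\in J).\tag{3}
$$
In particular $b\psi''(z)=1/\phi''(q(z))$, so $H^*=\sup_J\psi''$ is positive and finite.

## 3 GENTLE LEVERAGING OF NN RULES

Write $j\sim_k x$ when example $j$ is one of the $k$ nearest neighbors of $x$. A leveraged $k$-NN rule has the form
$$
h_c(x)=\sum_{j\sim_k x}\alpha_{jc}\,y_{jc}.
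$$
Example $j$ votes on its *inverse neighborhood* $N_j=\{i: j\sim_k x_i\}$, whose size is $n_j$. Algorithm 1 restates the procedure of [1].

> **Algorithm 1:** GNNB, with parameter $\varepsilon\in(0,1)$.
>
> For each class $c$, set all $\alpha_{jc}=0$ and all $w_i=1/(2b)$. Then repeat $T$ times:
>
> 1. Obtain from the weak learner an index $j$, with $n_j\ge1$.
> 2. Compute
> $$\eta=\sum_{i\in N_j}w_i\,y_{ic}y_{jc},\qquad \delta=\frac{2(1-\varepsilon)\,\eta}{H^*n_j}.$$
> 3. For every $i\in N_j$, set
> $$w_i\leftarrow \frac1b\,(\phi')^{-1}\big(\phi'(bw_i)-\delta\,y_{ic}y_{jc}\big).$$
> 4. Set $\alpha_{jc}\leftarrow\alpha_{jc}+\delta$.

Step 3 presupposes that the argument of $(\phi')^{-1}$ lies in $J$. This is automatic when $J=\mathbb R$, as for the squared, logistic and Matsushita losses used in [1]. For other generators, a *run* means an execution in which this step is defined.

We let $\ell(T,c)$ be the number of weight updates made for class $c$, that is, the sum of $n_j$ over its $T$ iterations.

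## 4 CONVERGENCE OF GNNB

### 4.1 GNNB reduces the surrogate risk

At a given iteration, let $W=\sum_{i\in N_j}w_i$, and let $W^-$ be the part of this sum over the indices with $y_{ic}\ne y_{jc}$. The Weak Learning Assumption of [1] reads as follows.

**(WLA)** There are constants $\varrho,\vartheta>0$ such that, for every class and at every iteration,
$$
\text{(i)}\quad \frac{W}{n_j}\ge\frac{\varrho}{b},\qquad\qquad \text{(ii)}\quad\left|\frac{W^-}{W}-\frac12\right|\ge\vartheta .
$$

Define
$$
\phi_c=\mathbb E_x\,\phi(p_x),\qquad \kappa=\frac{8\varepsilon(1-\varepsilon)\vartheta^2\varrho^2}{b\,H^*}.
$$

**Theorem 1** (Theorem 4 of [1])**.** *Let $\phi$ be as in Section 2.2 and let $\tau\in[0,1]$. Consider a run of GNNB that satisfies the WLA and, for every class $c$,*
$$
\ell(T,c)\ \ge\ \frac m\kappa\,\Big(\phi_c-(1-\tau)\phi(1/2)-\tau\phi(0)\Big).\tag{4}
$$
*Then $R_c(h_c)\le R_c^*+\tau$ for every $c$. Hence the total surrogate risk is within $\tau$ of its optimum.*

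*Proof:* Fix $c$, and let $z_i=y_{ic}h_c(x_i)$ be the current margins.

*The weights are slopes.* We always have $\phi'(bw_i)=-z_i$. Indeed, both sides start at $0$, and an iteration subtracts $\delta y_{ic}y_{jc}$ from both when $i\in N_j$ and changes neither otherwise. So $z_i\in J$, and $w_i=-\psi'(z_i)$ by (3).

*Upper bound.* By Taylor's inequality on $J$, an iteration changes $mR_c(h_c)$ by
$$
\sum_{i\in N_j}\big[\psi(z_i+\delta y_{ic}y_{jc})-\psi(z_i)\big]\ \le\ -\delta\eta+\frac{H^*n_j\delta^2}{2}\ =\ -\frac{2\varepsilon(1-\varepsilon)\,\eta^2}{H^*n_j}.\tag{5}
$$
The WLA gives $|\eta|=|W-2W^-|\ge2\vartheta W\ge 2\vartheta\varrho\,n_j/b$, so (5) is at most $-\kappa n_j/b$. The risk starts at $\psi(0)=1$, and therefore ends with
$$
b\,R_c(h_c)\ \le\ b-\kappa\,\ell(T,c)/m.\tag{6}
$$

*Lower bound.* Let $p,q\in[0,1]$ and $u\in\mathbb R$. In (2), use the line indexed by $1-q$ at $z=u$, and the line indexed by $q$ at $z=-u$. Since $\phi(1-q)=\phi(q)$, we get
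$$
b\,\big[p\,\psi(u)+(1-p)\,\psi(-u)\big]\ \ge\ \phi(0)-\phi(q)+(q-p)\,u.\tag{7}
$$
For $q=p=p_x$ the last term vanishes, so (1) gives $bR_c^*\ge\phi(0)-\phi_c$. Subtracting this from (6) and using (4),
$$
b\,\big(R_c(h_c)-R_c^*\big)\ \le\ \phi_c-\phi(1/2)-\kappa\,\ell(T,c)/m\ \le\ b\,\tau.\qquad\blacksquare
$$

### 4.2 GNNB reduces the empirical risk

Let $h_c$ predict $+1$ where it is positive and $-1$ elsewhere. Write $\mathrm{Err}_c(h_c)$ for the fraction of examples it mislabels. The best possible value is $\mathrm{Err}_c^*=\mathbb E_x\min\{p_x,1-p_x\}$. The empirical (Hamming) risk is the average of $\mathrm{Err}_c(h_c)$ over the classes.

In [1], only strictly negative margins are counted as errors. Some tie-breaking rule is needed for the optimum to be meaningful, since otherwise the zero function would make no error. The count of [1] never exceeds ours, so the bound below applies to it too, with the same $\mathrm{Err}_c^*$.

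**Corollary 1** (Corollary 1 of [1])**.** *In Theorem 1, replace (4) by*
$$
\ell(T,c)\ \ge\ \frac m\kappa\left(\phi_c-\phi\Big(\frac{1-\tau}{2}\Big)\right).\tag{8}
$$
*Then $\mathrm{Err}_c(h_c)\le\mathrm{Err}_c^*+\tau$ for every $c$. Hence the Hamming risk is within $\tau$ of its optimum.*

*Proof:* Fix $c$. Put $e_x=|2p_x-1|$ if $h_c$ predicts the strict minority label at $x$, and $e_x=0$ otherwise. The excess error $\mathrm{Err}_c(h_c)-\mathrm{Err}_c^*$ is then $e=\mathbb E_x\,e_x$.

Apply (7) with $p=p_x$ and $u=h_c(x)$, choosing $q$ as follows.

- If $e_x=0$, take $q=p_x$. The right-hand side equals $\phi(0)-\phi(p_x)$.
- If $e_x>0$, take $q=1/2$. Then $(q-p)u\ge0$, so the right-hand side is at least $b$. Also $\phi((1-e_x)/2)=\phi(p_x)$ by symmetry.

In both cases the right-hand side is at least $b-\phi(p_x)+\phi((1-e_x)/2)$. Averaging with Jensen's inequality, and then using (6) and (8), we obtain
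$$
b-\phi_c+\phi\Big(\frac{1-e}{2}\Big)\ \le\ b\,R_c(h_c)\ \le\ b-\phi_c+\phi\Big(\frac{1-\tau}{2}\Big).
$$
Since $\phi$ is strictly decreasing on $[0,1/2]$, this gives $e\le\tau$. $\blacksquare$

## 5 DISCUSSION

The passage through the dual in [1] cancels out. After strong convexity and Cauchy–Schwarz, inequality (31) of [1] bounds the change in $mR_c$ by
$$
-\frac{(v-\eta)^2}{2H^*n_j}-\delta v,
$$
where $v$ is the value of the edge $\eta$ after reweighting. As $v$ is unknown, this expression is then maximized over $v$. The maximum is $-\delta\eta+H^*n_j\delta^2/2$, the middle term of (5). The maximization is a second conjugation, which undoes the first and returns Taylor's inequality.

A standard descent lemma [6], [7] accounts for (5), but gives no information on the Bayes risk. Lemma 3 of [1] obtains that risk exactly, through the minimizer $\phi'(p_x)$. For the logistic loss, this minimizer is infinite whenever $p_x\in\{0,1\}$, which is always the case when the observations are distinct. The theorem only needs a lower bound, and (7) supplies one for all $p_x\in[0,1]$ without any minimization. Inequality (7) also replaces the general calibration theorem and the computation of its transform. The case split followed by Jensen's inequality in Corollary 1 is the familiar pattern of [4], [13], here reduced to the choice between $q=p_x$ and $q=1/2$.

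Finally, no proof can improve the constant in (4) for all losses at once. Take the squared loss $\psi(z)=(1-z)^2$, for which $b=1/4$ and $H^*=2$, and let $C=1$. Let the sample consist of two distinct observations, each repeated $k$ times with a fraction $1/2+\vartheta$ of positive labels. The $k$ nearest neighbors of each observation are its own copies. Run one iteration, so that $\ell=k=m/2$.

The WLA holds with equality for this $\vartheta$ and $\varrho=1/2$, and Taylor's inequality is exact. The risk is therefore $1-8\varepsilon(1-\varepsilon)\vartheta^2$, while the Bayes risk is $1-4\vartheta^2$. Their difference
$$
\tau_0=4\vartheta^2\big(1-2\varepsilon(1-\varepsilon)\big)
$$
is positive, and (4) is an equality at $\tau=\tau_0$. If the right-hand side of (4) were multiplied by a constant smaller than $1$, the condition would hold for some $\tau<\tau_0$, for which the conclusion is false.

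## 6 CONCLUSION

Under the assumptions of [1], the convergence rate of GNNB follows from three facts. The weights are the negated slopes of the loss, each weight update lowers the risk by a guaranteed amount, and the lines that define the loss bound the risk from below. These facts give the guarantees on both the surrogate and the empirical risk, with the original constants.
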